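# Sim and Real: Anything Goes

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated and real experience are often combined by keeping one replay buffer for each and training a single actor and critic on a mixture of the two. Existing theory treats this as gradient ascent with a small bias. We show that it is a universal dynamical system, even with a tabular actor and critic. Up to a rescaling of time and an arbitrarily small $C^1$ error, the actor's drift can be any prescribed function of the policy and the mixing rate. This holds for an arbitrarily small reality gap, and for simulators that reproduce the real reward process of every policy exactly. Either environment alone then leads to the best policy, whereas mixing can lead to the worst policy, to a cycle, or to a chaotic attractor. Deciding whether the limiting dynamics will destroy a policy pretrained in simulation is PSPACE-hard. Finding a policy that is optimal for its own mixed data is PPAD-complete, and we locate, up to a constant factor, the accuracy at which this hardness begins.

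## 1 Introduction

Real transitions are expensive in reinforcement learning, and simulated ones are imperfect. Di Castro Shashua, Di Castro and Mannor [1] proposed using both at once. Each environment fills its own replay buffer, and each update draws from the real buffer with probability $\beta$. Their convergence theorem places the actor near a local optimum of the weighted return, provided that a bias term caused by the critic is small.

With one environment and a tabular critic, that bias is zero. It is therefore tempting to read the proviso as a matter of function approximation, and to expect mixing to interpolate between learning in simulation ("sim") and in reality ("real"). We ask: *if the critic is exact and the simulator is good, what does mixing converge to?*

The answer is that it can do anything. The buffers are mixed at a fixed rate, but the share of real data at a given state depends on how often each environment reaches that state. The critic thus evaluates an artificial MDP whose transitions move with the policy. This feedback can erase the true gradient and put an arbitrary vector field in its place.

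The contributions are the following.

1. **Universality.** Every $C^1$ family of vector fields, indexed by $\beta$, is approximately the drift of the mixing algorithm for some sim and real that agree on the return of every policy (Theorem 3).
2. **Consequences for the sampled algorithm.** We prove that the algorithm with finite buffers tracks this drift (Theorem 2). Its final real return can follow any continuous curve in $\beta$, and it need not converge (Corollary 4).
3. **Complexity.** Predicting whether mixing does harm is PSPACE-hard (Theorem 7). Finding a self-consistent policy by any method is PPAD-complete (Theorem 8).
4. **Other learning rules.** On one small example, every method that solves the MDP described by the mixed data returns the worst policy, whichever exploratory policies filled the buffers (Theorem 9).

These are worst-case results. They are compatible with the conditional theorem and the experiments of [1]. They show that its condition does not follow from an exact critic, a small gap and identical returns, even taken together.

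## 2 Related Work

**Mixing environments:** The closest work is [1]. For federated actor-critic, Zhu and Gong [2] prove convergence up to an error governed by the heterogeneity of the environments. Liu et al. [3] study a shared critic as a miscentered baseline, in a model where it changes the learning path but not its destination. Recent methods anneal the simulated share to zero [4] or use simulation only as a control variate [5]. Critics that are told the simulator's parameters appear in [6].

**Aliased states:** A shared critic does not see which environment produced a transition. Lemma 1 is accordingly an instance of the description of TD(0) under partial observability by Singh, Jaakkola and Jordan [7]. Fixed points of such methods exist by Brouwer's theorem [8]. Individual examples of oscillation and of convergence to the worst policy are known under state aggregation [9]. Our environments are each fully observed and have the same objective, and we obtain all dynamics along with hardness results. Policy-dependent transitions are also studied in performative RL [10], and performative stability is PPAD-hard when the dependence can be specified freely [11]. Here the dependence is generated by two fixed MDPs.

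**Universal dynamics:** Theorem 3 is in the spirit of Smale's theorem on competing species [12] and of the universality of learning in games [13]. Its proof borrows the differentiation argument of Leshno et al. [14]. Theorem 7 uses the familiar idea of running a clocked circuit in a continuous-time network [15].

**Stochastic approximation:** Theorem 2 uses the Poisson-equation method [16] and the two-time-scale approach of [17].

## 3 Setup

The real MDP $M_1$ and the simulator $M_2$ share a finite state space, action sets, a start state $o$, and a reward $r(s)\in[-1,1]$. Their kernels are $P_1$ and $P_2$. The *gap* is the largest total variation distance between $P_1(\cdot|s,a)$ and $P_2(\cdot|s,a)$. Put $\beta_1=\beta$ and $\beta_2=1-\beta$.

**Assumption 1.** Under every policy of full support, both chains are irreducible and aperiodic.

Write $\mu_k$ and $\eta_k$ for the stationary distribution and the average reward, or *return*, of a policy in $M_k$. We call $M_1,M_2$ **twins** if, under every policy, the reward sequence started at $o$ has the same law in both. Twins have the same returns, policy gradients and optimal policies.

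There are $n$ *decision states* $d_1,\dots,d_n$ with actions $\{0,1\}$. Every other state has one action. The actor is the tabular softmax
$$p_i=\pi_\theta(1|d_i)=\frac1{1+e^{-\theta_i}},\qquad \theta\in\Theta=[-R,R]^n .$$
We abbreviate $y_i=2p_i-1=\tanh(\theta_i/2)$.

All our examples are **layered pairs**. The states lie in layers $0,\dots,H$. Layer $0$ is $\{o\}$, layer $1$ is $\{d_1,\dots,d_n\}$, and layer $H$ consists of two states $\pm1$ with rewards $\pm1$. All other rewards are zero. Environment $k$ has a *routing kernel* $T_k$ from each layer to the next, which is uniform at $o$.

A common *clock* turns $T_k$ into $P_k$. In layer $h$, the state advances by $T_k$ with probability $\omega_h$, stays with probability $\sigma_h$, and otherwise returns to $o$. Here $\omega_h>0$ for $h<H$, $\omega_H=0$ and $\sigma_H<1$. Let $m_h$ be the stationary probability of layer $h$, which depends only on the clock. Two clocks give gap at most $\Delta\in(0,1)$:

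- The *slow clock* has $\omega_h=\Delta$ and $\sigma_h=1-\Delta$ for $h<H$, and $\sigma_H=1-\Delta/\Lambda$ with $\Lambda\ge1$. Then $m_H=\Lambda/(\Lambda+H)$.
- The *fast clock* has $\omega_h=\Delta$ for $h<H$ and $\sigma_h=0$ for all $h$.

Assumption 1 holds whenever every state is reachable in both environments and some state has a self-loop.

## 4 The Mixing Algorithm

The following is Algorithm 1 of [1] with tabular features, written for reward maximization. Each environment has a first-in-first-out buffer of fixed size, initially full. The collection probabilities satisfy $q_k>0$ whenever $\beta_k>0$. The critic is pinned at $v(o)=0$.

> **Algorithm 1.** For $t=0,1,\dots$:
>
> 1. Draw $k\sim q$, take one step in $M_k$ with $\pi_{\theta_t}$, and store it in buffer $k$.
> 2. Draw $j\sim(\beta_1,\beta_2)$ and a uniform minibatch of fixed size from buffer $j$.
> 3. For each sampled $(s,a,s')$, let $\delta=r(s)-\hat\eta+v(s')-v(s)$.
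> 4. With increments averaged over the minibatch, update
> $$\hat\eta\leftarrow\hat\eta+a_t(r(s)-\hat\eta),\qquad v(s)\leftarrow v(s)+a_t\delta\quad(s\ne o),$$
> $$\theta\leftarrow\mathrm{Proj}_\Theta\big(\theta+b_t\,\delta\,\nabla\log\pi_\theta(a|s)\big).$$

The step sizes are $a_t=(t+t_0)^{-\alpha}$ and $b_t=(t+t_0)^{-\alpha'}$, with $\frac12<\alpha<\alpha'\le1$ and $t_0\ge1$.

## 5 Convergence Analysis for Mixing Sim and Real

### 5.1 The Limiting Dynamics of Algorithm 1

For a policy $\pi$, define
$$\bar\mu=\beta_1\mu_1+\beta_2\mu_2,\qquad w(s)=\frac{\beta\mu_1(s)}{\bar\mu(s)},\qquad \bar P(\cdot|s,a)=w(s)P_1(\cdot|s,a)+(1-w(s))P_2(\cdot|s,a).$$
We call $\bar P$ the **pooled MDP** of $\pi$. Let $V$ and $Q$ be the relative value functions of $\pi$ in it, with $V(o)=0$. Let $\bar\eta=\beta_1\eta_1+\beta_2\eta_2$.

**Lemma 1.** *Under Assumption 1, the return of $\pi_\theta$ in its pooled MDP is $\bar\eta$. For frozen $\theta$, the stationary mean update of $(\hat\eta,v)$ vanishes only at $(\bar\eta,V)$. There the mean actor increment is*
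$$F(\theta,\beta)=\sum_s\bar\mu(s)\sum_a\nabla\pi_\theta(a|s)\,Q(s,a).$$

For $\beta\in\{0,1\}$, this is the policy gradient of the environment in use. Let $\Phi_u$ be the flow of $\dot\theta=F(\theta,\beta)$ projected onto $\Theta$. Define $\theta(\tau)=\theta_t$ for $\sum_{j<t}b_j\le\tau<\sum_{j\le t}b_j$.

**Theorem 2** (Tracking). *Under Assumption 1, fix any initialization and any $T>0$, and let*
$$\mathrm{err}(\tau)=\sup_{0\le u\le T}|\theta(\tau+u)-\Phi_u(\theta(\tau))|.$$
*Then $\mathrm{err}(\tau)\to0$ almost surely. Also, $\sup_\tau\mathrm{err}(\tau)\to0$ in probability as $t_0\to\infty$.*

Both proofs are in Appendix A.

### 5.2 Universality

**Theorem 3** (Universality). *Let $n\ge1$, $R>0$, $\beta_0\in(0,\frac12)$ and $\varepsilon,\Delta\in(0,1)$. Put $B=[\beta_0,1-\beta_0]$, and let $f:\Theta\times B\to\mathbb R^n$ be any $C^1$ function. There are twins satisfying Assumption 1, with gap at most $\Delta$, and constants $c,\kappa>0$, such that*
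$$\eta_1=\eta_2=\frac\kappa n\sum_{i=1}^n y_i\qquad\text{and}\qquad \|F/c-f\|_{C^1(\Theta\times B)}\le\varepsilon .$$
*In addition, either one of the following can be arranged:*

- *$\kappa\ge1-\varepsilon$;*
- *both environments move to $o$ with probability at least $1-\Delta$ at every step.*

Under the first option, the choice of policy spans almost the whole reward range. Under the second, both chains mix almost immediately.

**Corollary 4.** *The following occur for twins with arbitrarily small gap.*

1. *Let $\varphi:B\to[-1,1]$ be continuous and $\varepsilon\in(0,1)$. There are twins and a radius $R$ such that, for every $\beta\in B$ and every initialization, the real return of Algorithm 1 converges almost surely to within $\varepsilon$ of $\varphi(\beta)$. For $\beta\in\{0,1\}$, its limit is at least $1-\varepsilon$.*
2. *Fix $\beta\in(0,1)$ and a hyperbolic attractor without equilibria of a smooth vector field on $\mathbb R^n$, periodic or chaotic. There are twins and a radius $R$ for which $\Phi$ has an orbit-equivalent attractor arbitrarily close to it. From any $\theta_0$ in its basin, with probability tending to one as $t_0\to\infty$, the iterates approach this attractor and do not converge.*

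The construction rests on two lemmas. In a layered pair, let $\nu_k(s)$ be the probability that one pass through $T_k$ visits $s$, and let $J_k$ be the expected final sign. Let $U$ be the expected final sign under the pooled routing $wT_1+(1-w)T_2$. Put $A_i=U(d_i,1)-U(d_i,0)$.

**Lemma 5.** *In a layered pair, $\eta_k=m_HJ_k$ and $w=\beta_1\nu_1/(\beta_1\nu_1+\beta_2\nu_2)$. If $J_1=J_2$ for every policy, the environments are twins. Moreover,*
$$Q(d_i,1)-Q(d_i,0)=c_0A_i,\qquad F_i=\frac{m_1c_0}{n}\,p_i(1-p_i)A_i,$$
*where $c_0=\frac{\omega_1}{1-\sigma_H}\prod_{h=2}^{H-1}\frac{\omega_h}{1-\sigma_h}$.*

A *corridor* has two states, labelled by a bit, in each of $2L+1$ consecutive layers. It is entered only at its first layer. In a *plain corridor*, both environments preserve the bit. In a *flip corridor*, real preserves the bit and sim flips it at every step. Since there are $2L$ steps, both environments deliver the original bit. The pooled MDP forgets it.

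**Lemma 6.** *Let $\beta\in(0,1)$. Suppose a flip corridor is entered with the same total probability in both environments, and each bit has positive probability in each. Then*
$$U(\text{first},1)-U(\text{first},0)=\rho^L\,\big[U(\text{last},1)-U(\text{last},0)\big].$$
*Here $\rho$ is a smooth function of $\beta$ and the entry probabilities, and $0\le\rho\le\max(\beta,1-\beta)^2$.*

An action can therefore affect later states while receiving almost no credit for doing so. We use this to hide the true reward. We also use it to control $w$ at later states, which then act as the hidden units of a neural network approximating $f$. The proofs are in Appendix B.

### 5.3 Computational Complexity

One might hope for a test that inspects the two MDPs and decides whether mixing is safe. Consider starting at $\theta=(R,\dots,R)$. In our examples this is the best point of $\Theta$, and it is the point found by pretraining in sim.

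**Theorem 7** (Prediction). *Fix rational $\beta,\Delta\in(0,1)$ and $R=6$. Given twins with gap at most $\Delta$ as explicit transition tables, it is PSPACE-hard to distinguish two cases for the flow $\Phi$ started at the best point of $\Theta$:*

- *the real return is at least $0.9$ at all times;*
- *the real return is at most $-0.9$ from some time on.*

*There are also instances with $S$ states in which the return stays at least $0.9$ for time $2^{S^{\Omega(1)}}$ and afterwards falls permanently to at most $-0.9$.*

One might instead change the optimizer and keep the pooled critic. Call $\pi$ **$\varepsilon$-consistent** if, in its own pooled MDP,
$$\max_aQ(s,a)-\sum_a\pi(a|s)Q(s,a)\le\varepsilon\quad\text{for all }s.$$
For a single MDP, exact consistency is the Bellman optimality condition, which linear programming solves.

Let $\mathcal L_\Delta$ be the class of layered pairs that have $H=3$, $\omega_0=\omega_1=\omega_2=1$ and $\sigma_3=\frac12$, are irreducible under every policy, and satisfy $e^{-2\Delta}T_2\le T_1\le e^{2\Delta}T_2$.

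**Theorem 8** (Consistent policies). *For pairs that are irreducible under every policy, finding an $\varepsilon$-consistent policy is in PPAD. Fix rational $\beta\in(0,1)$ and $\Delta\in(0,\frac12]$, and let $\chi=\beta(1-\beta)\Delta^2$. On $\mathcal L_\Delta$:*

1. *A $64\chi$-consistent policy can be found in polynomial time.*
2. *For an absolute constant $c_*>0$, finding a $c_*\chi$-consistent policy is PPAD-hard, even for twins.*

The proofs are in Appendix C.

## 6 Evaluation of the Mixing Strategies

The failure extends beyond actor-critic methods and nearly on-policy buffers. Suppose buffer $k$ follows the stationary transition law of an arbitrary full-support policy $\pi^k$ in $M_k$. This includes mixtures over past policies, because stationary occupancy measures form a convex set. The pooled MDP is again the conditional law of $s'$ given $(s,a)$ in the mixed data.

**Theorem 9.** *Let $\beta_0\in(0,\frac12)$ and $\varepsilon,\Delta\in(0,1)$. There are twins with gap at most $\Delta$, one decision state, and $O(\beta_0^{-1}\log(3/\varepsilon))$ states, such that:*

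1. *Sim is obtained from real by renaming some zero-reward states.*
2. *In both environments, action $1$ has return at least $1-\varepsilon$ and action $0$ has return at most $-1+\varepsilon$.*
3. *For all $\beta\in[\beta_0,1-\beta_0]$ and all full-support $\pi^1,\pi^2$, action $0$ is the unique optimal action of the pooled MDP.*

The proof is in Appendix D. On this example, $F>0$ when $\beta\in\{0,1\}$ and $F<0$ when $\beta\in B$. Theorem 2 therefore gives the almost sure outcome of the five strategies compared in [1]. In the table, $R$ is large and switches occur at finite times.

| Strategy | Limiting real return |
|---|---|
| Real only | $\ge1-2\varepsilon$ |
| Sim only | $\ge1-2\varepsilon$ |
| Sim, then real only | $\ge1-2\varepsilon$ |
| Mixed | $\le-1+2\varepsilon$ |
| Sim, then mixed | $\le-1+2\varepsilon$ |

The cause is the shared critic. With one exact critic per buffer, the policy gradient theorem gives the drift $\nabla\bar\eta$. For twins, this is the real gradient at every $\beta$.

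## 7 Conclusions and Future Work

Training one critic on two replay buffers turns a linear programming problem into an equilibrium problem, and turns gradient ascent into a universal dynamical system. Agreement on returns and a small one-step gap do not prevent this. Outside the endpoints, the mixing rate obeys no general tuning law.

The constructions are adversarial, and the time constant $c$ in Theorem 3 can be small. The examples that combine a small gap with a large loss have long mixing times. Theorem 7 concerns the limiting flow. It remains open which physically motivated classes of gaps exclude these effects, and how much of a critic can safely be shared.

## A Proofs for Section 5.1

### A.1 Proof of Lemma 1

In stationarity, a sampled transition has law
$$\sum_k\beta_k\mu_k(s)\pi(a|s)P_k(s'|s,a)=\bar\mu(s)\pi(a|s)\bar P(s'|s,a).\tag{1}$$
Both state marginals equal $\bar\mu$. Hence $\bar\mu$ is stationary for the pooled chain, and the pooled return is $\bar\eta$. This chain is irreducible, since it contains every edge of any environment with $\beta_k>0$.

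The mean updates are $\bar\eta-\hat\eta$ and $\bar\mu(s)\big[r(s)-\hat\eta+\mathbb E[v(s')|s]-v(s)\big]$ for $s\ne o$. They vanish at $(\bar\eta,V)$. Let $C_\theta$ be the matrix multiplying $v$. Since the marginals agree,
$$v^\top C_\theta v=\mathbb E\big[v(s)(v(s')-v(s))\big]=-\tfrac12\mathbb E\big[(v(s')-v(s))^2\big].\tag{2}$$
This is negative for nonzero $v$ with $v(o)=0$, which gives uniqueness.

At the solution, $\mathbb E[\delta|s,a]=Q(s,a)-V(s)$. The formula for $F$ follows from $\sum_a\nabla\pi_\theta(a|s)=0$. ∎

### A.2 Proof of Theorem 2

Call a random sequence *negligible* if it tends to zero almost surely, and the supremum of its norm tends to zero in probability as $t_0\to\infty$. Constants below do not depend on $t$ or $t_0$.

**Averaging.** Discard any buffer with $\beta_k=0$. Let $Y_t$ consist of the buffer contents and the minibatch at step $t$. Given the past, $Y_t$ has law $K_{\theta_t}(Y_{t-1},\cdot)$, where $K_\theta$ is a finite stochastic matrix, smooth in $\theta$.

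For frozen $\theta$, each environment is advanced infinitely often, on a schedule independent of its states. By Assumption 1, the law of $Y_t$ converges to a limit that does not depend on the start. Under this limit, each sampled transition has law (1).

Let $h_\theta(Y)$ be Lipschitz in $\theta$, with stationary mean $\bar h_\theta$. The fundamental matrix of $K_\theta$ is smooth on the compact set $\Theta$. So the equation $h_\theta-\bar h_\theta=\hat h_\theta-K_\theta\hat h_\theta$ has a bounded Lipschitz solution. With $g_\theta=K_\theta\hat h_\theta$,
$$h_{\theta_t}(Y_t)-\bar h_{\theta_t}=\big[\hat h_{\theta_t}(Y_t)-g_{\theta_t}(Y_{t-1})\big]+\big[g_{\theta_t}(Y_{t-1})-g_{\theta_t}(Y_t)\big].\tag{3}$$
The first bracket is a bounded martingale difference.

**Boundedness of the critic.** Write $z=(\hat\eta,v)$, so that $z_{t+1}=z_t+a_t(G(Y_t)z_t+l(Y_t))$. The mean $\bar G_\theta$ is block triangular, with diagonal blocks $-1$ and $C_\theta$. Use the norm $\|z\|^2=C'\hat\eta^2+|v|^2$ with $C'$ large. By (2) and compactness,
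$$\langle z,\bar G_\theta z\rangle\le-2c_1\|z\|^2\quad\text{for some }c_1>0.\tag{4}$$

We first bound $z_t$ pathwise by a power of $t$, since the actor increments depend on it. The estimate $\hat\eta$ is bounded because $a_t\le1$. Each critic coordinate is replaced by a convex combination of critic coordinates plus $O(a_t)$. Thus
$$\|v_{t+1}\|_\infty\le\|v_t\|_\infty+Ca_t .\tag{5}$$

This crude bound can be sharpened without averaging over $\theta$. Fix an environment with $\beta_k>0$. Action probabilities are bounded below on $\Theta$, so there are an integer $m$ and $p_*>0$ with the following property. Conditionally on any past, with probability at least $p_*$, the next $m$ minibatches contain a transition along every edge of that environment's chain.

Let $X_t=\|v_t\|_\infty$ and $x_t=v_t/\max(1,X_t)$. We use a norm that decreases in mean over such blocks. Let $D(s)$ be the graph distance from $s$ to $o$. Put $u(s)=1-\varsigma^{D(s)}$, with $\varsigma>0$ small, so that $u(o)=0$.

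For a block starting at time $t$, let $N_t(s,s')$ be the sum over the block of the minibatch frequencies of $(s,s')$. Let $\bar N_t$ be its conditional mean at the start of the block. Its row sums are at most $m$, and its entries on edges are at least some $c_2>0$. For $s\ne o$, one edge decreases $D$. Hence
$$\sum_{s'}\bar N_t(s,s')(u(s')-u(s))\le-c_2(\varsigma^{D(s)-1}-\varsigma^{D(s)})+m\varsigma^{D(s)}\le-c_3$$
for small $\varsigma$. Let $\mathcal G_t$ be the generator with rates $\bar N_t$, acting on vectors with $v(o)=0$. For small $a_t$, the matrix $I+a_t\mathcal G_t$ is nonnegative and contracts the norm $\|v\|_u=\max_{s\neq o}|v(s)|/u(s)$ by the factor $1-c_3a_t$.

At block times,
$$v_{t+m}=(I+a_t\mathcal G_t)v_t+a_t\Xi_tv_t+O(a_t)+O(a_t^2)\|v_t\|_u,$$
where the $\Xi_t$ are bounded matrix martingale differences. Their tails $Z_t=\sum_{j\ge t}a_j\Xi_j$, summed over block times, are negligible by martingale convergence and Doob's inequality. Put $\tilde v_t=v_t+Z_tv_t$. The term $a_t\Xi_tv_t$ cancels in its recursion. Once $a_t$ and the tails are small,
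$$\|\tilde v_{t+m}\|_u\le(1-c_3a_t/2)\|\tilde v_t\|_u+Ca_t .$$
With (5) inside blocks, this shows that $z_t$ is almost surely bounded. With probability tending to one as $t_0\to\infty$, it is bounded by a fixed constant. In the same two senses, $|\theta_{t+1}-\theta_t|=O(b_t)$.

Multiply (3) by $\gamma_t\in\{a_t,b_t\}$ and sum over $t\ge j$. Summation by parts bounds the second bracket's contribution by $O(\gamma_j+\sum_{t\ge j}\gamma_tb_t)$. Therefore
$$\sum_{t\ge j}\gamma_t\big(h_{\theta_t}(Y_t)-\bar h_{\theta_t}\big)\quad\text{is negligible in }j.\tag{6}$$

**Convergence of the critic.** Let $z^*(\theta)=(\bar\eta,V)$, which is Lipschitz. Let $R_t$ and $R'_t$ be the tails (6) for $G$ and $l$, with weights $a_t$. Put $e_t=z_t-z^*(\theta_t)+R_tz_t+R_t'$. Direct substitution gives
$$e_{t+1}-e_t=a_t\bar G_{\theta_t}(z_t-z^*(\theta_t))+R_{t+1}(z_{t+1}-z_t)-\big(z^*(\theta_{t+1})-z^*(\theta_t)\big).$$
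By (4), once $a_t$ is small, $\|e_{t+1}\|\le(1-c_1a_t)\|e_t\|+a_t\epsilon_t$ with $\epsilon_t$ negligible. Hence $z_t-z^*(\theta_t)\to0$ almost surely.

For large $t_0$, with probability tending to one, this error is at most $C\exp(-c_1\sum_{j<t}a_j)$ plus a uniformly small term. The $b_t$-weighted sum of the exponential term is $O(b_0/a_0)$, which tends to zero.

**The actor.** The actor increment is $b_t[h_{\theta_t}(Y_t)+O(\|z_t-z^*(\theta_t)\|)]$, where $h_\theta$ is computed with the critic $z^*(\theta)$ and has mean $F$. By (6) and the previous step, its accumulated deviation from $\int F(\theta(\tau),\beta)\,d\tau$ over windows of length at most $T$ is negligible.

Coordinatewise, both $\theta(\cdot)$ and $\Phi$ are the Skorokhod reflections on $[-R,R]$ of their accumulated inputs. This map is Lipschitz in the supremum norm [18]. Since $F$ is Lipschitz, Gronwall's inequality finishes the proof. ∎

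## B Proofs for Section 5.2

### B.1 Proof of Lemma 5

The layer index is a Markov chain that ignores the policy and the environment. Induction on the balance equations gives $\mu_k(s)=m_h\nu_k(s)$ in layer $h$. This proves the formulas for $\eta_k$ and $w$. The reward sequence is determined by the clock and by independent signs of mean $J_k$, which proves the claim about twins.

In layer $h\ge1$, the pooled Bellman equation reads
$$(1-\sigma_h)V(s)=r(s)+\omega_h\,\mathbb E[V(\text{next})\mid s]+(\text{a constant depending on }h).$$
By backward induction, $V-c_hU$ is constant on layer $h$, where $c_H=1/(1-\sigma_H)$ and $c_h=\omega_hc_{h+1}/(1-\sigma_h)$. So the difference of action values at $d_i$ is $\omega_1c_2A_i=c_0A_i$. Lemma 1 gives $F_i$. ∎

### B.2 Proof of Lemma 6

Draw the environment from $(\beta_1,\beta_2)$, draw a pass, and condition on entering the corridor. Let $X$ be the bit at even positions and $Y$ the bit at odd positions. Then $\Pr(X=Y)=\beta$.

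By Bayes' rule, the pooled routing alternates between the law of $Y$ given $X$ and the law of $X$ given $Y$. For any function $u$ of a bit,
$$\mathbb E[u(Y)|X=1]-\mathbb E[u(Y)|X=0]=\frac{\mathrm{Cov}(X,Y)}{\mathrm{Var}X}\,(u(1)-u(0)).$$
The same holds with $X$ and $Y$ exchanged. As in a two-component Gibbs sampler, two steps multiply a difference by $\rho=\mathrm{Corr}(X,Y)^2$. This is smooth in the stated parameters.

Let $\pi_{xy}=\Pr(X=x,Y=y)$. Since $\pi_{01}+\pi_{10}=1-\beta$,
$$\mathrm{Var}X\,\mathrm{Var}Y=\prod_{x\in\{0,1\}}(\pi_{xx}+\pi_{01})(\pi_{xx}+\pi_{10})\ge\prod_x\pi_{xx}(\pi_{xx}+1-\beta).$$
If the covariance is nonnegative, it is at most $\pi_{00}\pi_{11}$. Then
$$\rho\le\prod_x\frac{\pi_{xx}}{\pi_{xx}+1-\beta}\le\beta^2 .$$
Otherwise, replace $Y$ by $1-Y$ to get $\rho\le(1-\beta)^2$. ∎

### B.3 Proof of Theorem 3

For a vector $b=(b(i,a))\in(0,\infty)^{2n}$, define
$$x(i,a)=\frac{1-\beta}{\beta}\cdot\frac{\pi_\theta(a|d_i)}n,\qquad \phi_b(\theta,\beta)=\frac1{1+\langle b,x\rangle}.$$
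By Lemma 10 below, there are finitely many vectors $b_j$ and coefficients $C_{ij}$ with $\sum_jC_{ij}=0$ such that the field with components
$$p_i(1-p_i)\sum_jC_{ij}\phi_{b_j}\tag{7}$$
is within $\varepsilon/2$ of $f$ in $C^1$. Fix $Z>\max_i\sum_j|C_{ij}|$.

**Construction.** Each $d_i$ has its own flip corridor and its own plain corridor. Action $a$ enters the former with probability $1-\gamma$ and the latter with probability $\gamma$, in both cases with bit $a$.

The layer after the corridors contains states $z_+,z_-,z_0$ and states $u_j^+,u_j^-$ for each $j$. The final layer follows it. The remaining routing is as follows.

- The state $z_\pm$ leads to $\pm1$, and $z_0$ leads to a fair sign.
- The state $u_j^\pm$ leads to $\pm1$ in real and to a fair sign in sim.
- The end of flip corridor $i$ with bit $a$ leads with probability $1-\varepsilon/3$ to $z_+$ if $a=1$, and to $z_-$ if $a=0$. It leads to each of $u_j^+$ and $u_j^-$ with probability $\zeta$ in real and $\zeta b_j(i,a)$ in sim. The remaining mass goes to $z_0$. We fix $\zeta>0$ small enough for this to be a distribution.
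- The end of plain corridor $i$ with bit $1$ leads to $u_j^{\mathrm{sgn}\,C_{ij}}$ with probability $|C_{ij}|/Z$, and otherwise to $z_0$. With bit $0$, it leads to $z_0$.

Every state is reachable in both environments. So either clock gives Assumption 1 and gap at most $\Delta$.

**True returns.** A flip corridor sends equal mass to $u_j^+$ and $u_j^-$, so these contributions cancel in each environment. A plain corridor contributes zero in sim. In real, it contributes a multiple of $\sum_jC_{ij}=0$. Therefore
$$J_1=J_2=(1-\gamma)(1-\varepsilon/3)\frac1n\sum_iy_i .$$
The environments are twins, with $\kappa=m_H(1-\gamma)(1-\varepsilon/3)$.

**Pooled values.** There are nonnegative linear functions $l_j^\pm(p)$, independent of $\gamma$ and $L$, such that
$$\nu_1(u_j^\pm)=(1-\gamma)\zeta+\gamma l_j^\pm,\qquad \nu_2(u_j^\pm)=(1-\gamma)\zeta\sum_{i,a}b_j(i,a)\frac{\pi_\theta(a|d_i)}n+\gamma l_j^\pm .$$
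Hence $w(u_j^\pm)$ does not depend on $L$, and it tends to $\phi_{b_j}$ in $C^1$ as $\gamma\to0$. Also $U(u_j^\pm)=\pm w(u_j^\pm)$. Lemma 6 now gives
$$\frac Z\gamma A_i=\sum_jC_{ij}\,w\big(u_j^{\mathrm{sgn}\,C_{ij}}\big)+\frac{Z(1-\gamma)}\gamma\,\rho_i^L\,D_i .$$
Here $D_i$ is the difference of $U$ at the two end states of flip corridor $i$. It is smooth and independent of $L$.

Set $c=m_1c_0\gamma/(nZ)$. By Lemma 5, $F_i/c$ is $p_i(1-p_i)$ times the displayed expression. First choose $\gamma\le\varepsilon/3$ so that the first term yields a field within $\varepsilon/4$ of (7). Since $\rho_i\le(1-\beta_0)^2$, we have $\rho_i^L\to0$ in $C^1$. Choose $L$ so that the second term contributes at most $\varepsilon/4$.

These choices do not involve the clock. The slow clock with large $\Lambda$ gives $\kappa\ge1-\varepsilon$, and the fast clock gives the other option. ∎

#### B.3.1 Auxiliary Lemma for Theorem 3

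**Lemma 10.** *The finite sums $\sum_jC_j\phi_{b_j}$ with $b_j\in(0,\infty)^{2n}$ and $\sum_jC_j=0$ are dense in $C^1(\Theta\times B)$.*

*Proof.* Let $\mathcal W$ be their closure. By continuity, vectors $b$ with zero entries may also be used. The map $b\mapsto\phi_b$ is smooth into $C^1$ near $0$.

Forward differences of positive order have coefficients summing to zero. So $\mathcal W$ contains every partial derivative of positive order at $b=0$. These derivatives are $(-1)^{|\iota|}|\iota|!\,x^\iota$ for multi-indices $\iota\ne0$. Thus $\mathcal W$ contains all polynomials in $x$ without constant term.

Let $t=(1-\beta)/\beta$. Then $t=\sum_{i,a}x(i,a)$ and $tp_i=nx(i,1)$. Hence $\mathcal W$ contains $p^\iota t^{|\iota|+1}P(t)$ for every multi-index $\iota$ and every polynomial $P$.

The variable $t$ ranges over a compact interval not containing $0$. Approximating powers of $t$ by polynomials in $C^1$ shows that $\mathcal W$ contains every monomial in $(p,t)$. These span a dense subspace, because $(\theta,\beta)\mapsto(p,t)$ is a diffeomorphism onto a box. ∎

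### B.4 Proof of Corollary 4

**1.** Choose a smooth $\vartheta$ with $|\tanh(\vartheta/2)-\varphi|\le\varepsilon/3$ on $B$. Choose $R>1+\max|\vartheta|$ with $\tanh(R/2)\ge1-\varepsilon/3$. Apply Theorem 3 with $n=1$, $f=\vartheta(\beta)-\theta$, accuracy $\varepsilon/3$, and $\kappa\ge1-\varepsilon/3$.

For $\beta\in B$, the drift is strictly decreasing in $\theta$, with a unique zero within $\varepsilon/3$ of $\vartheta(\beta)$. For $\beta\in\{0,1\}$, it is the true gradient and is positive. In each case, $\Phi_T(\Theta)$ shrinks to one point as $T\to\infty$. By Theorem 2, the iterates converge to that point almost surely. The formula $\eta_1=\kappa\tanh(\theta/2)$ gives the stated limits.

**2.** Take $\Theta$ with the attractor in its interior. Under a sufficiently small $C^1$ perturbation, a hyperbolic attractor persists as a nearby attractor with orbit-equivalent flow [19]. Theorem 3 therefore supplies such an attractor $\mathcal A$ for $\Phi$.

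Choose $\delta>0$ and a compact subset $\mathcal N$ of its basin containing $\theta_0$ and the $2\delta$-neighborhood of $\mathcal A$. Choose $T$ so that $\Phi_T(\mathcal N)$ lies within $\delta$ of $\mathcal A$. With probability tending to one, $\sup_\tau\mathrm{err}(\tau)<\delta$. On this event, $\theta(jT)\in\mathcal N$ for all $j$.

The set $\mathcal N$ is attracted uniformly, and Theorem 2 holds for every window length. So $\mathrm{dist}(\theta_t,\mathcal A)\to0$ almost surely on this event. A limit of $\theta_t$ would be an equilibrium in $\mathcal A$, and there is none. ∎

## C Proofs for Section 5.3

### C.1 Auxiliary Lemma for Theorems 7 and 8

**Lemma 11.** *Let $E$ be a symmetric nonnegative $n\times n$ matrix with row sums $D>0$. Let*
$$g_i=\sum_{j,a}\pi(a|d_j)G_{ij}(a),\qquad|G_{ij}(a)|\le E_{ij}.$$
*For $\beta\in(0,1)$ and $\Delta\in(0,\frac12]$, there are routing kernels with $H=3$ and $5n+3$ states such that $J_1=J_2=0$, $e^{-2\Delta}T_2\le T_1\le e^{2\Delta}T_2$, every state is reached under every policy, and*
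$$A_i=\frac{2\chi\,g_i}{(D+1)^2-y_i^2},\qquad\chi=\beta(1-\beta)\Delta^2 .$$

*Proof.* Put $x_1=(1-\beta)\Delta$ and $x_2=-\beta\Delta$. Then $\sum_k\beta_kx_k=0$ and $\sum_k\beta_kx_k^2=\chi$. Layer $2$ has states $(i,e,e')$ with $e,e'\in\{\pm1\}$. Define
$$T_k\big((i,e,e')\mid d_j,a\big)=\frac{2\cdot\mathbf 1\{i=j,\ ee'=2a-1\}+E_{ij}+e\,x_kG_{ij}(a)}{4(D+1)} .$$
These numbers are nonnegative and sum to one. From $(i,e,e')$, the final sign has mean $e'x_k$.

Given $(d_j,a)$, the sign $e'$ is uniform, so $J_k=0$. Every state is reached because $D>0$ and $|x_k|\le\frac12$. The ratio bound follows from $|\log(1+x_1u)-\log(1+x_2u)|\le2\Delta$ for $|u|\le1$.

Summing over $j$ and $a$ gives
$$4n(D+1)\,\nu_k(i,e,e')=D+1+ee'y_i+e\,x_kg_i .$$
Therefore
$$U(i,e,e')=\frac{\sum_k\beta_k\nu_k\,e'x_k}{\sum_k\beta_k\nu_k}=\frac{ee'\chi g_i}{D+1+ee'y_i}.$$

At a decision state $w=\beta$, so the terms containing $G$ cancel from the pooled routing. Only the indicator depends on the action. Hence
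$$A_i=\frac{\chi g_i}{D+1}\left(\frac1{D+1+y_i}+\frac1{D+1-y_i}\right),$$
which is the stated expression. ∎

### C.2 Proof of Theorem 7

We reduce from the following problem. We are given a Boolean circuit from bit strings to bit strings of the same length, which never resets the first bit from $1$ to $0$. We are also given a start string whose first bit is $0$. The question is whether iteration ever sets the first bit. This is PSPACE-hard, since the circuit can be the step function of a space-bounded Turing machine.

**Majority gates.** Consider a network of $n$ majority gates, with cycles allowed. Each gate has three inputs, which are gates, negated gates or constants. Associate gate $i$ with $d_i$. Let $g_i$ be the sum of its three inputs, represented by $y_j$, $-y_j$ or $\pm1$. Lemma 11 applies with $E_{ij}=3$, $D=3n$, and its parameter $\Delta$ set to $\frac12$.

Let $\gamma=1/100$. With probability $1-\gamma$, action $a$ at $d_i$ enters a flip corridor, which leads through one more layer to the sign $2a-1$. With probability $\gamma$, it enters a plain corridor whose end plays the role of $(d_i,a)$ in Lemma 11. Use the slow clock with the required gap and $\Lambda=100H$.

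These are twins with return $\frac\kappa n\sum_iy_i$, where $\kappa\ge0.98$. The traffic in the construction of Lemma 11 is scaled by $\gamma$ in both environments, so its pooled values are unchanged. Thus
$$A_i=2(1-\gamma)\rho_i^L+\frac{2\gamma\chi g_i}{(D+1)^2-y_i^2}=\frac{2\gamma\chi}{(D+1)^2}\,h_i .$$
For some $L=O(\log n)$, we have $h_i=\lambda_ig_i+\epsilon_i$ with $\lambda_i\in[1,\frac{16}{15}]$ and $|\epsilon_i|\le0.1$. The tables have polynomial size.

Use the coordinate $\psi=2\theta+2\sinh\theta$, for which $d\psi/d\theta=1/(p(1-p))$. After a constant rescaling of time, the flow is $\dot\psi_i=h_i$, projected onto $[-W,W]$. Here $W=\psi(6)\in(415,416)$. One unit of rescaled time lasts at least one original unit.

Call a gate *true* if $\psi\ge12$ and *false* if $\psi\le-12$. In either case $|y|>\tanh1>0.76$. We use two facts.

- Every gate moves at speed at most $4$.
- While two of its inputs have the same truth value, $|g_i|>0.5$. The gate then moves toward the corresponding endpoint at speed at least $0.4$, or rests there. It arrives within time $2100$.

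Copy, AND and OR gates are majority gates with constant inputs. Build the given circuit from them, and let $K=21(\text{depth}+4)$.

**An oscillator.** Take gates $x_1,\dots,x_{2K}$, initially at $-W$. Extend the notation by $x_{j+2K}=\neg x_j$, and let $x_{j+1}$ copy $x_j$ for every $j$. We construct times $0=\tau_0<\tau_1<\cdots$ such that at $\tau_j$,
$$\psi(x_j)\ge-12,\qquad\psi(x_{j-i})\ge\min(W,\,40i-28)\quad(1\le i<2K).\tag{8}$$
This holds for $j=0$.

Given (8), the gate $x_{j+1}=\neg x_{j+1-2K}$ is at $-W$. Let $\tau_{j+1}$ be the first later time at which it reaches $-12$. Then $\tau_{j+1}-\tau_j>100$.

Until that time, $x_{j+1-2K}$ is true. Going along the chain, $x_{j+2-2K},\dots,x_{j-1}$ remain true, and they and $x_j$ are driven upward. The gate $x_j$ is true within time $60$ and then drives $x_{j+1}$ upward, so $\tau_{j+1}$ is finite. By then each of $x_{j+2-2K},\dots,x_j$ has gained $40$ or reached $W$. This gives (8) for $j+1$.

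Call $[\tau_j,\tau_{j+1}]$ *tick $j$*. Throughout it, $x_{j-1},\dots,x_{j-2K+1}$ are true. Any gate with two agreeing fixed inputs settles within $21$ ticks.

The gate $\varphi_1=x_1\wedge\neg x_K$ is driven true during ticks $2,\dots,K-1$ and false during ticks $K+1,\dots,4K$, modulo $4K$. The gate $\varphi_2=\neg x_1\wedge x_K$ behaves in the same way, shifted by $2K$.

**Registers.** A stored bit $z$ with data input $d$ and enabling gate $\varphi$ consists of
$$\mathrm{set}=\varphi\wedge d,\qquad\mathrm{reset}=\varphi\wedge\neg d,\qquad z=\mathrm{MAJ}(\mathrm{set},\neg\mathrm{reset},z).$$
It holds its value while set and reset are false. If $d$ is fixed and $\varphi$ is driven true, it takes the value $d$ within $63$ ticks. Once $z=d$ and the opposing set or reset gate is false, $z$ keeps this value for as long as $d$ does, whatever $\varphi$ does.

Register 1 is enabled by $\varphi_1$, and its data is the circuit applied to register 2. Register 2 is enabled by $\varphi_2$, and its data is register 1. Initially both registers hold the start string, the circuit gates have their correct values, and all enable, set and reset gates are false. Every gate starts at an endpoint.

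During ticks $1,\dots,2K$, register 2 and the circuit are fixed. Register 1 takes the circuit's output by tick $64$, and its set and reset gates are false again by tick $K+42$. During the next $2K$ ticks, register 1 is fixed and register 2 copies it. The circuit and the set and reset gates settle before tick $4K$ ends.

By induction, each period of $4K$ ticks performs one iteration. A stored bit whose value does not change remains at its endpoint.

**The outcome.** If $n_0$ gates have been used, add $99n_0$ gates that copy the first bit of register 2, initially at $-W$. Negate the representation of every gate that starts at $-W$. The start is then $\theta=(6,\dots,6)$, the best point of $\Theta$.

While the first bit remains $0$, the return is at least
$$0.98\,(0.99\tanh3-0.01)>0.9 .$$
If the bit is ever set, the added gates move permanently to the opposite endpoint, and the return is below $-0.9$. This proves hardness. A binary counter with an overflow flag gives the final assertion. ∎

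### C.3 Proof of Theorem 8

**Membership.** Every policy gives probability at least $\frac12$ to some action at each state. By irreducibility under deterministic policies, all hitting times are at most $2^{\mathrm{poly}}$ and all stationary probabilities are at least $2^{-\mathrm{poly}}$. These bounds are uniform in $\pi$, and "poly" refers to the input length. The same bounds then hold for the pooled chain.

The linear systems defining $\mu_k$ and $V$ therefore have inverses of norm at most $2^{\mathrm{poly}}$. So $Q$ is computable in polynomial time, and both its norm and its Lipschitz constant in $\pi$ are at most $2^{\mathrm{poly}}$.

Consider $\pi\mapsto\pi'=\mathrm{Proj}(\pi+Q)$ on the product of simplices. For a polynomial-time computable self-map of a rational polytope with such a Lipschitz bound, finding a point moved by at most a given $\delta$ is in PPAD [20]. At each state, the projection inequality $\langle\pi+Q-\pi',\mathbf 1_a-\pi'\rangle\le0$ gives
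$$\langle Q,\mathbf 1_a-\pi\rangle\le(\sqrt2+\|Q\|_2)\,\|\pi-\pi'\|_2 .$$
It suffices to take $\delta=\varepsilon2^{-\mathrm{poly}}$.

**Part 1.** For every policy, $w=\beta$ in layer 1. In layer 2,
$$|w-\beta|=\beta(1-\beta)\frac{|\nu_1-\nu_2|}{\beta_1\nu_1+\beta_2\nu_2}\le\beta(1-\beta)(e^{2\Delta}-1)\le4\beta(1-\beta)\Delta .$$
Also, corresponding rows of $T_1$ and $T_2$ are within $4\Delta$ in $\ell_1$.

Thus, in layer 2, $U$ differs by at most $16\chi$ from its value under the fixed routing $\beta_1T_1+\beta_2T_2$. Each $A_i$ differs by at most $32\chi$. Since $c_0=2$, a greedy policy for this fixed routing is $64\chi$-consistent.

**Part 2.** Rubinstein [21] proved that, for an absolute constant $\varepsilon_0>0$, it is PPAD-hard to find an $\varepsilon_0$-Nash equilibrium of a polymatrix game with degree at most three, two actions per player, and payoffs in $[0,1]$.

Let $G_{ij}(a)$ be player $i$'s gain on edge $ij$ from playing $1$ instead of $0$, when $j$ plays $a$. Put $E_{ij}=1$ on edges and $E_{ii}=3-\deg(i)$, with all other entries of $E$ and $G$ zero. Lemma 11 gives twins in $\mathcal L_\Delta$ for which
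$$Q(d_i,1)-Q(d_i,0)=\frac{4\chi}{16-y_i^2}\,g_i .$$

Player $i$'s regret is $\max(g_i,0)-p_ig_i$. The consistency error at $d_i$ is this regret times a factor of at least $\chi/4$. So every $(\varepsilon_0\chi/4)$-consistent policy is an $\varepsilon_0$-Nash equilibrium. ∎

## D Proof of Theorem 9

Let $\gamma=\varepsilon/3$ and $L=\lceil\log(1/\gamma)/(2\beta_0)\rceil$. With probability $1-\gamma$, action $a$ enters a flip corridor ending in the sign $2a-1$. With probability $\gamma$, it enters a plain corridor ending in the sign $1-2a$. Use the slow clock with $m_H\ge1-\varepsilon/3$.

There are $8L+8$ states. Exchanging the two states at each odd position of the flip corridor turns real into sim. In both environments, action $a$ has return $m_H(1-2\gamma)(2a-1)$. This proves parts 1 and 2.

The kernels agree at the decision state. At every other state, the pooled weight is as in Lemma 5, with $\nu_k$ computed under $\pi^k$. Lemma 6 allows the entry bit to have different laws in the two environments. It gives
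$$A_1=2(1-\gamma)\rho^L-2\gamma<0,$$
because $\rho^L\le(1-\beta_0)^{2L}\le\gamma$. In the pooled MDP, the return is affine in the probability of action $1$, with slope $m_HA_1<0$. Hence action $0$ is uniquely optimal. ∎
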